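# Exact order of moment convergence for regularized least-squares estimators with an arbitrary penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove upper and lower tail estimates, matching on the logarithmic scale, for the regularized least-squares estimator in linear regression. The penalty is any non-random lower semicontinuous function, and the constants do not depend on it. The estimates give a formula for the order below which the polynomial type large deviation inequality holds and above which it fails. For penalties of polynomial size, the inequality holds to every order if and only if the noise has all moments and the localized expected contrast grows faster than $|w|\sqrt{\log|w|}$. This replaces the sufficient conditions of Shimizu (2017) by necessary and sufficient ones. We also find the signal strength that $L_0$-type estimators need in order to have bounded moments of a given order.

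**Keywords** Moment convergence · Regularized least squares · Large deviation inequality · Necessary and sufficient condition · Heavy-tailed noise

## 1 Introduction

Consider the linear regression model
$$Y_i=\theta_0^\top X_i+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The covariates $X_i=X_{in}\in\mathbb R^p$ are non-random and $p$ is fixed. The $\epsilon_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The true value $\theta_0$ belongs to a compact set $\Theta\subset[-R,R]^p$ of diameter $D>0$, and it may depend on $n$ unless we call it fixed. The regularized least-squares estimator $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
$$Z_n(\theta):=\sum_{i=1}^n(Y_i-\theta^\top X_i)^2+\Pi_n(\theta), \tag{2}$$
where $\Pi_n:\Theta\to\mathbb R$ is non-random and lower semicontinuous.

The scaled error $\hat w_n:=\sqrt n(\hat\theta_n-\theta_0)$ minimizes the random field
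$$\mathbb M_n(w):=Z_n(\theta_0+w/\sqrt n)-Z_n(\theta_0),\qquad w\in W_n:=\sqrt n(\Theta-\theta_0). \tag{3}$$
Following Yoshida (2011), we say that the *polynomial type large deviation inequality* (PLDI) of order $L>0$ holds if
$$\sup_{r>0}\sup_n r^LP(|\hat w_n|\ge r)<\infty. \tag{4}$$
It makes $|\hat w_n|^q$ uniformly integrable for $q<L$, so that a weak limit of $\hat w_n$ also gives the limit of its $q$th moment. Expansions of prediction errors and the justification of AIC-type criteria rest on this step.

Our starting point is Theorem 2 of Shimizu (2017). It concerns a fixed interior point $\theta_0$ and penalties of the form
$$\Pi_n(\theta)=\sum_{j=1}^p\mathfrak p_n(\theta_j),\qquad \mathfrak p_n\ge0,\quad \mathfrak p_n(0)=0. \tag{5}$$
It assumes that the noise has all moments, that the covariates are bounded, and that $C_n:=n^{-1}\sum_iX_iX_i^\top$ converges at a polynomial rate to a positive definite matrix. It further assumes that, for some $\beta\in(0,1/2)$ and $\nu\in(0,2)$,
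$$\mathfrak p_n=O(n^{1/2+\beta})\quad\text{uniformly on compact sets}, \tag{6}$$
$$\limsup_{n\to\infty}|\mathfrak p_n(a+v/\sqrt n)-\mathfrak p_n(a)|\le c_a|v|^\nu\qquad(a\ne0,\ v\in\mathbb R). \tag{7}$$
Its conclusion is (4) for every $L$.

Later work enlarged the class of models. Masuda and Shimizu (2017) treat mixed-rates M-estimation, and Umezu et al. (2019) treat generalized linear models. Kinoshita and Yoshida (2019) show that a PLDI for a quasi-likelihood survives the addition of a penalty of fixed shape, provided that the possibly random weights of the non-zero coordinates are $O(\sqrt n)$. These papers rely on Yoshida's theorem, which needs more than $L$ moments of the score for a PLDI of order $L$; see also Yoshida (2021). For ordinary least squares, Afendras and Markatou (2016) prove convergence of the moments of order lower than those of the noise. All of these are sufficient conditions. In the other direction, Leeb and Pötscher (2008) show that the maximal scaled risk of a sparse estimator diverges. To our knowledge, the penalties and true values for which (4) holds have not been characterized.

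We give such a characterization in the model (1). Section 2 proves a two-sided tail estimate for all penalties (Theorem 2) and derives the critical order of the PLDI (Theorem 3). Corollary 1 is the necessary and sufficient form of Shimizu's theorem. Corollary 2 shows that, for penalties (5), locally uniform $\sqrt n$-consistency already implies the PLDI. Section 3 computes the critical order for the bridge, SCAD and Seamless-$L_0$ penalties.

We close this section with the two known results used below. The first is a case of the Fuk–Nagaev inequality, and the second is a case of the Gärtner–Ellis theorem.

**Theorem 1** (a) [Einmahl and Li (2008), Theorem 3.1] *Let $U_1,\dots,U_n$ be independent centered random vectors in $\mathbb R^p$ whose sum $S$ has identity covariance. For $k>2$ and $\delta>0$ there is $K=K(k,\delta)$ such that, for all $t>0$,*
$$P(|S|\ge2\sqrt p+t)\le\exp\Big(-\frac{t^2}{2+\delta}\Big)+Kt^{-k}\sum_iE|U_i|^k.$$

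(b) [Dembo and Zeitouni (1998), Theorem 2.3.6] *Let $v_j\to\infty$, and let random vectors $\zeta_j$ satisfy $v_j^{-1}\log E\exp(v_j\lambda\cdot\zeta_j)\to|\lambda|^2/2$ for every $\lambda\in\mathbb R^p$. Then, for every open set $O$,*
$$\liminf_jv_j^{-1}\log P(\zeta_j\in O)\ge-\inf_{x\in O}|x|^2/2.$$

## 2 Moment convergence

Fix $b\in(2,\infty]$. We use one condition on the noise and one on the design.

**[N$_b$]** If $b=\infty$, all moments of $\epsilon_1$ are finite. If $b<\infty$, then $\log P(\pm\epsilon_1>t)/\log t\to-b$ as $t\to\infty$, for both signs.

**[D$_b$]** $\liminf_n\lambda_{\min}(C_n)>0$, and $\sup_nn^{-1}\sum_i|X_i|^k<\infty$ for every $k\in(0,b)$.

Shimizu's assumptions imply [N$_\infty$] and [D$_\infty$]. Put $\|w\|_n:=|C_n^{1/2}w|$. Since $|w|\le D\sqrt n$ on $W_n$, finitely many $n$ have no effect on (4). We discard them and assume that, for some $\kappa\ge1$,
$$\kappa^{-1}|w|\le\|w\|_n\le\kappa|w|. \tag{8}$$
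The letters $c$ and $K$ denote positive constants that may change from line to line.

Define the deterministic functions
$$G_n(w):=E[\mathbb M_n(w)]=\|w\|_n^2+\Pi_n(\theta_0+w/\sqrt n)-\Pi_n(\theta_0),\qquad F_n:=G_n-\min_{W_n}G_n,$$
and let $w_n^*$ be any minimizer of $G_n$. The standard deviation of $\mathbb M_n(w)$ is $2\sigma\|w\|_n$, so
$$s_n(w):=\frac{F_n(w)}{2\sigma\|w\|_n},\qquad w\ne0, \tag{9}$$
is a signal-to-noise ratio. For $s\ge0$ let
$$\psi_n(s):=\min\Big\{\frac{s^2}2,\ \Big(\frac b2-1\Big)\log n+b\log(1+s)\Big\}, \tag{10}$$
where the second entry is omitted if $b=\infty$. The two entries correspond to the Gaussian zone and the single-large-summand zone for sums of independent variables (Nagaev 1979). The function $\psi_n$ is continuous, non-negative and non-decreasing, and
$$\psi_n(as)\le a^2\psi_n(s)\qquad(a\ge1). \tag{11}$$
Finally, with $\inf\emptyset=\infty$, set
$$J_n(r):=\inf\{\psi_n(s_n(w)):w\in W_n,\ |w|\ge r\},\qquad r>0.$$

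**Theorem 2** *Assume* [N$_b$] *and* [D$_b$]*. For every $\eta\in(0,1)$ and $A>0$ there are $c,K,n_1>0$, not depending on $\Pi_n$, $\Theta$ or $\theta_0$, such that for all $n\ge n_1$ and $r>0$,*
$$P(|\hat w_n|\ge r)\le Ke^{-(1-\eta)J_n(r)}+Kn^{-A}\qquad\text{if }r\ge K|w_n^*|, \tag{12}$$
$$P(|\hat w_n|\ge cr)\ge c\,e^{-(1+\eta)J_n(r)}-n^{-A}. \tag{13}$$

*Proof* Put $a_i:=(nC_n)^{-1/2}X_i$, $U_i:=\epsilon_ia_i/\sigma$ and $\xi:=\sum_iU_i$. By [D$_b$],
$$\sum_ia_ia_i^\top=I_p,\qquad\sum_i|a_i|^k=O(n^{1-k/2})\quad(2<k<b). \tag{14}$$
In particular $\xi$ has identity covariance. By [N$_b$], $E|\epsilon_1|^k<\infty$ for $k<b$.

*Step 1: two deterministic comparisons.* Up to an additive constant, $\mathbb M_n(w)$ equals $F_n(w)-2\sigma\,\xi\cdot C_n^{1/2}w$. Comparing $\hat w_n$ with $w_n^*$ gives the usual basic inequality of least squares, $F_n(\hat w_n)\le2\sigma|\xi|(\|\hat w_n\|_n+\|w_n^*\|_n)$. Hence
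$$s_n(\hat w_n)\le\Big(1+\kappa^2\frac{|w_n^*|}{|\hat w_n|}\Big)|\xi|\qquad\text{if }\hat w_n\ne0. \tag{15}$$
Now take $w\in W_n\setminus\{0\}$ and the unit vector $e(w):=C_n^{1/2}w/\|w\|_n$. Comparing $\hat w_n$ with $w$ and using $F_n\ge0$, we get
$$-2\sigma|\xi|\,\|\hat w_n\|_n\le F_n(\hat w_n)-2\sigma\,\xi\cdot C_n^{1/2}\hat w_n\le2\sigma\|w\|_n\{s_n(w)-\xi\cdot e(w)\}.$$
Therefore, for every $c_1>0$,
$$\xi\cdot e(w)-s_n(w)>c_1|\xi|\quad\Longrightarrow\quad|\hat w_n|\ge c_1\kappa^{-2}|w|. \tag{16}$$
The probability estimates (17)–(19) below concern $\xi$ alone. This is why the constants do not depend on $\Pi_n$, $\Theta$ or $\theta_0$.

*Step 2: proof of (12).* We first show that, for $\delta\in(0,1)$,
$$P(|\xi|\ge s)\le Ke^{-(1-\delta)\psi_n(s)}+Kn^{-A}\qquad(s\ge0). \tag{17}$$
By Theorem 1(a) and (14), for each $k\in(2,b)$ there is $s_0$ such that
$$P(|\xi|\ge s)\le e^{-(1-\delta)s^2/2}+Kn^{1-k/2}(1+s)^{-k}\qquad(s\ge s_0).$$
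If $b=\infty$, take $k=2A+2$. If $b<\infty$, take $k=2+(1-\delta)(b-2)$. Then $k/2-1=(1-\delta)(b/2-1)$ and $k\ge(1-\delta)b$, so the last term is at most $Ke^{-(1-\delta)\psi_n(s)}$. For $s<s_0$ we have $\psi_n(s)\le s_0^2/2$, and it suffices to enlarge $K$. This proves (17).

Let $\delta=\eta/3$ and $r\ge\kappa^2|w_n^*|/\delta$. We may assume that $W_n$ contains a point with $|w|\ge r$. Let $\underline s$ be the infimum of $s_n$ over such points, so that $\psi_n(\underline s)=J_n(r)$. By (15), $|\hat w_n|\ge r$ implies $|\xi|\ge\underline s/(1+\delta)$. Now (12) follows from (17), (11) and $(1-\delta)(1+\delta)^{-2}\ge1-\eta$.

*Step 3: a lower bound in the Gaussian zone.* We claim that for $\delta\in(0,1)$ there is $t_0>0$ such that
$$P\big(\xi\cdot e>(1+\delta)t,\ |\xi|<(1+3\delta)t\big)\ge\exp\{-(1+3\delta)^2t^2/2\} \tag{18}$$
whenever $|e|=1$ and $t_0\le t\le\sqrt{2A\log n}$.

Otherwise (18) fails along a sequence of triples $(n,t,e)$ with $t\to\infty$, $t\le\sqrt{2A\log n}$ and $e\to e_\infty$. Along it $n\to\infty$. Fix $k\in(2,b)$ and put $u:=n^{-\rho}$, where $0<\rho<1/2-1/k$. By (14),
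$$\sum_iE\big[|U_i|^m;\ |U_i|>u\big]\le u^{-k}\sum_iE|U_i|^k\to0\qquad(m=0,1,2).$$
Thus $\Omega_n:=\{\max_i|U_i|\le u\}$ has probability tending to one. Under $Q:=P(\,\cdot\mid\Omega_n)$ the $U_i$ are still independent, and the same display gives $E_Q\xi\to0$ and $\mathrm{Cov}_Q(\xi)\to I_p$.

A centered variable $V$ with $|V|\le h\le1$ satisfies $\log Ee^V=(1+O(h))\mathrm{Var}(V)/2$. Since $tu\to0$, applying this to $t\lambda\cdot(U_i-E_QU_i)$ yields
$$t^{-2}\log E_Q\exp(t\lambda\cdot\xi)\to|\lambda|^2/2\qquad(\lambda\in\mathbb R^p).$$
Apply Theorem 1(b) to $\xi/t$, with speed $t^2$ and
$$O:=\{x:x\cdot e_\infty>1+2\delta,\ |x|<1+3\delta\}.$$
It gives $\liminf t^{-2}\log Q(\xi/t\in O)\ge-(1+2\delta)^2/2$. The same bound holds for $P$, because $P\ge P(\Omega_n)Q$. As $e\to e_\infty$, the event $\{\xi/t\in O\}$ is eventually contained in the event in (18). This is a contradiction.

*Step 4: a lower bound from one large error.* This step does not use [N$_b$]. By (14), there is $M$ such that $\sum_i|a_i|^21\{|a_i|>M/\sqrt n\}\le1/4$ for all $n$. For a unit vector $e$ let
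$$I(e):=\{i:|a_i|\le M/\sqrt n,\ |a_i\cdot e|\ge1/(2\sqrt n)\}=I(-e).$$
From $1=\sum_i(a_i\cdot e)^2\le1/4+1/4+M^2|I(e)|/n$ we obtain $|I(e)|\ge n/(2M^2)$. For $s\ge0$ and $i\in I(e)$, define
$$B_i:=\{\mathrm{sgn}(a_i\cdot e)\,\epsilon_i>8\sigma\sqrt{pn}\,(1+s)\},$$
$$H_i:=\Big\{|\xi-U_i|\le2\sqrt p,\ \max_{j\ne i}|\epsilon_j|\le2\sigma\sqrt n\Big\}.$$
These two events are independent, and $P(H_i)\ge1/2$ by Chebyshev's inequality. The events $B_i\cap H_i$ are pairwise disjoint. On $B_i\cap H_i$, with $y:=|\epsilon_i|/(\sigma\sqrt n)$,
$$\xi\cdot e-s\ge y/2-2\sqrt p-s>y/4,\qquad|\xi|\le My+2\sqrt p\le(M+1)y.$$
Consequently,
$$P\Big(\xi\cdot e-s>\frac{|\xi|}{4M+4}\Big)\ge\frac12\sum_{i\in I(e)}P(B_i). \tag{19}$$

*Step 5: proof of (13).* Define $\delta>0$ by $(1+3\delta)^2=1+\eta$, and put $c_1:=\min\{\delta/2,1/(4M+4)\}$. By (16), it suffices to find $c\le1$ and $n_1$ such that
$$P(\xi\cdot e-s>c_1|\xi|)\ge c\exp\{-(1+\eta)\psi_n(s)\}-n^{-A}$$
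for all $n\ge n_1$, $s\ge0$ and $|e|=1$. We then set $(s,e)=(s_n(w),e(w))$ and take the supremum over $|w|\ge r$.

If $\psi_n(s)>A\log n$, the right-hand side is negative and there is nothing to prove.

If $\psi_n(s)=s^2/2\le A\log n$, use (18) with $t=\max\{s,t_0\}$, which is allowed for large $n$. On the event in (18) we have $\xi\cdot e-s>\delta t>c_1|\xi|$. Its probability is at least $\exp\{-(1+\eta)(s^2+t_0^2)/2\}$.

In the remaining case $b<\infty$ and $\psi_n(s)$ equals the second entry of (10). Put $k:=2+(1+\eta)(b-2)$, so that $b<k\le(1+\eta)b$. By [N$_b$], $P(\pm\epsilon_1>t)\ge t^{-k}$ for large $t$. For large $n$, (19) therefore gives the lower bound
$$cn^{1-k/2}(1+s)^{-k}\ge c\exp\{-(1+\eta)\psi_n(s)\}.\qquad\square$$

We define the *critical order* $L^*\in[0,\infty]$ by
$$L^*:=\liminf_{r\to\infty}\ \inf_n\frac{J_n(r)}{\log r}=\lim_{r\to\infty}\ \inf_n\ \inf_{w\in W_n,\,|w|\ge r}\frac{\psi_n(s_n(w))}{\log|w|}. \tag{20}$$
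The two expressions agree because $\log|w|\ge\log r$ in the infimum and $J_n(|w|)\le\psi_n(s_n(w))$.

**Theorem 3** *Assume* [N$_b$] *and* [D$_b$]*. The PLDI* (4) *holds for every $L<L^*$ and fails for every $L>L^*$. Hence $\sup_nE|\hat w_n|^q$ is finite for $0<q<L^*$ and infinite for $q>L^*$. If $\hat w_n\xrightarrow{\mathcal L}\hat w_0$ and $0<q<L^*$, then $E[f(\hat w_n)]\to E[f(\hat w_0)]$ for every continuous $f$ with $|f(w)|\le K(1+|w|^q)$.*

*Proof* We apply Theorem 2 with $A=L/2$.

Let $0<L<L^*$. Choose $\eta\in(0,1)$ and $r_0>1$ such that $(1-\eta)J_n(r)\ge L\log r$ for all $n$ and all $r\ge r_0$. Since $J_n(r)=0$ for $r\le|w_n^*|$, we have $\sup_n|w_n^*|\le r_0$. If $r>D\sqrt n$, then $P(|\hat w_n|\ge r)=0$. Otherwise $n\ge r^2/D^2$, and for large $r$, (12) gives $P(|\hat w_n|\ge r)\le Kr^{-L}$. This proves (4).

Let $L>L^*$. Choose $L'>L^*$ and $\eta\in(0,1)$ with $(1+\eta)L'<L$. There are $r_j\to\infty$ and $n_j$ with $J_{n_j}(r_j)\le L'\log r_j$. Finiteness of $J_{n_j}(r_j)$ forces $n_j\ge r_j^2/D^2$. By (13), for large $j$,
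$$r_j^LP(|\hat w_{n_j}|\ge cr_j)\ge c\,r_j^{L-(1+\eta)L'}-D^L\to\infty.$$
The claims about moments follow from integration of the tail bound, Markov's inequality and uniform integrability. $\square$

**Remark 1** The constants in Theorem 2 do not depend on $\theta_0$. The same proof therefore gives the critical order of the PLDI taken uniformly over $\theta_0$ in arbitrary sets $\Theta_n\subset\Theta$: one adds $\inf_{\theta_0\in\Theta_n}$ after $\inf_n$ in (20). Theorem 3 makes no claim at the single order $L=L^*<\infty$.

**Corollary 1** *Assume* [D$_\infty$]*. Let $\theta_0$ be a fixed interior point of $\Theta$, and let $\sup_\Theta|\Pi_n|=O(n^m)$ for some $m\ge1$. Then* (4) *holds for every $L$ if and only if $\epsilon_1$ has all moments and*
$$\lim_{r\to\infty}\ \inf_n\ \inf_{w\in W_n,\,|w|\ge r}\frac{F_n(w)}{|w|\sqrt{\log|w|}}=\infty. \tag{21}$$
*The "if" part needs neither the bound on $\Pi_n$ nor the condition on $\theta_0$.*

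*Proof* Under [N$_\infty$], condition (21) says exactly that $L^*=\infty$. By Theorem 3, it remains to deduce [N$_\infty$] from the PLDI of every order.

Take $v\ne0$ with $\theta_0\pm v\in\Theta$. Then $s_n(\pm\sqrt n\,v)=O(n^{m-1/2})$. Apply (16) and (19) to both points $\pm\sqrt n\,v$ and add the results. Since $I(e)=I(-e)$, we obtain
$$P(|\hat w_n|\ge c\sqrt n)\ge cnP(|\epsilon_1|>Kn^m).$$
The left-hand side is $O(n^{-L/2})$ for every $L$. Thus the tail of $\epsilon_1$ decreases faster than every power. $\square$

The next lemma evaluates $L^*$ when $F_n$ grows quadratically, with $2b-2$ read as $\infty$ if $b=\infty$. This value reflects the classical rate $n^{1-b}$ for deviations of a sample mean (Baum and Katz 1965).

**Lemma 1** *Assume* [D$_b$].

(i) *Along any sequence of pairs $(n,w)$ with $w\in W_n$, $|w|\to\infty$ and $s_n(w)\ge c|w|$, we have $\liminf\psi_n(s_n(w))/\log|w|\ge2b-2$. In particular, $L^*\ge2b-2$ if $F_n(w)\ge c|w|^2-K$ for all $n$ and $w\in W_n$.*

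(ii) *If $\sup_\Theta|\Pi_n|=O(n)$, then $L^*\le2b-2$.*

(iii) *Let* (5) *hold and let $\theta_0$ be a fixed interior point. Suppose that for each non-zero coordinate $a$ of $\theta_0$ there is a sequence $\bar a_n=a+O(n^{-1/2})$ such that, for every $\eta>0$,*
$$\sup_n\sup_{|u|\le R}\{\mathfrak p_n(\bar a_n)-\mathfrak p_n(u)-\eta n(u-a)^2\}<\infty. \tag{22}$$
*Then $F_n(w)\ge c|w|^2-K$.*

*Proof* (i) Since $n\ge|w|^2/D^2$, the second entry of (10) is at least $(2b-2)\log|w|-K$. The first is at least $c|w|^2$.

(ii) Let $b<\infty$ and choose $w\in W_n$ with $|w|\ge D\sqrt n/2$. Then $s_n(w)=O(\sqrt n)$, so $\psi_n(s_n(w))\le(b-1)\log n+K$.

(iii) For $a=0$, (22) holds with $\bar a_n=0$. Replacing each coordinate $a$ of $\theta_0$ by $\bar a_n$ gives a point $\theta_0+\bar w_n/\sqrt n$ with $\bar w_n=O(1)$. It lies in $\Theta$ for large $n$, and then
$$F_n(w)\ge G_n(w)-G_n(\bar w_n)\ge(\kappa^{-2}-\eta)|w|^2-K.$$
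Take $\eta<\kappa^{-2}$, and enlarge $K$ to cover the remaining $n$. $\square$

**Remark 2** The proof in Shimizu (2017) uses the bound in (7) uniformly in $n$ and in $|v|\le n^{(1-\alpha)/2}$, for some $\alpha<1/2-\beta$. Read in this way, (6) and (7) imply (22) with $\bar a_n=a$. Indeed, $c_a|v|^\nu\le K+\eta v^2$ inside this range, and $\mathfrak p_n(a)=o(v^2)$ outside it. So Corollary 1 contains that theorem.

The uniformity is needed, and every finite value of $L^*$ can occur without it. Let $p=1$, $X_i=1$, $\Theta=[-2,2]$, $\theta_0=1$ and $b=\infty$. Fix $\ell\ge0$ and put $r_n:=\log n$ for $n\ge3$. Define
$$\mathfrak p_n(0):=0,\qquad\mathfrak p_n(1+r_n/\sqrt n):=\min\{r_n^2,\ 2\sigma r_n\sqrt{2\ell\log r_n}\},$$
and $\mathfrak p_n:=r_n^2$ elsewhere. Then (6) holds, and (7) holds for each fixed $a$ and $v$. For large $n$ we have $s_n(r_n)=\sqrt{2\ell\log r_n}$, while $s_n(w)\ge c|w|$ at all other points. Hence $L^*=\ell$.

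The penalty in this example is irregular near one point. The next result shows that no loss of moments occurs once the estimator is $\sqrt n$-consistent locally uniformly at the non-sparse points.

**Corollary 2** *Assume* [N$_b$], [D$_b$] *and* (5)*, with $\Theta=[-R,R]^p$. Let $\mathcal U:=\{\theta:0<|\theta_j|<R\text{ for all }j\}$. Suppose that, for every compact $\mathcal K\subset\mathcal U$,*
$$\lim_{r\to\infty}\sup_n\sup_{\theta_0\in\mathcal K}P_{\theta_0}(|\hat w_n|\ge r)=0.$$
*Then at every fixed interior point $\theta_0$, sparse or not,* (4) *holds for all $L<2b-2$.*

*Proof* We use the Moreau envelope (see Rockafellar and Wets 1998)
$$m_n(x):=\min_{\theta\in\Theta}\{n\|\theta-x\|_n^2+\Pi_n(\theta)\}\ge0.$$
Let $T_n(x)$ attain the minimum. For $\theta_0=x$ we may take $w_n^*=\sqrt n(T_n(x)-x)$. If $w_n^*\ne0$, then $J_n(|w_n^*|)=0$, and (13) gives $P_x(|\hat w_n|\ge c|w_n^*|)\ge c-1/n$ for large $n$. The hypothesis therefore implies that $T_n(x)-x=O(n^{-1/2})$ uniformly on compact subsets of $\mathcal U$.

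Using $T_n(x)$ as a candidate in the definition of $m_n(y)$, we get
$$m_n(y)-m_n(x)\le n\|x-y\|_n\{2\|T_n(x)-x\|_n+\|x-y\|_n\}.$$
So $m_n$ has Lipschitz constant $O(n)$ on $\Theta$. Subdividing segments shows that it has Lipschitz constant $O(\sqrt n)$ on each compact convex subset of $\mathcal U$.

Given $x\in\Theta$ and a small $\delta>0$, both $0$ and $x$ lie within $\delta\sqrt p$ of the same box $\prod_j\pm[\delta,R-\delta]$, for a suitable choice of signs. Since $m_n(0)=0$, it follows that $m_n(x)\le K\delta n+K_\delta\sqrt n$. Hence $\sup_\Theta m_n=o(n)$.

Now let $0<|a|<R$ and $x:=(a,\dots,a)$. For every $\theta\in\Theta$,
$$\Pi_n(T_n(x))-\Pi_n(\theta)\le m_n(x)-m_n(\theta).$$
The right-hand side is at most $K\sqrt n|\theta-x|$ on a fixed ball around $x$, and at most $o(n)$ outside it. For every $\eta>0$ it is therefore bounded by $K_\eta+\eta n|\theta-x|^2$. Let $\bar a_n$ be the first coordinate of $T_n(x)$, and let $\theta$ be $T_n(x)$ with that coordinate replaced by $u$. This gives (22). Lemma 1 and Theorem 3 complete the proof. $\square$

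## 3 Examples

We compute $L^*$ for the three penalties considered by Shimizu (2017). Throughout, [N$_b$], [D$_b$] and (5) hold, and $\Theta=[-R,R]^p$. Recall from the proof of Theorem 3 that $L^*>0$ forces $w_n^*$ to be bounded.

### 3.1 Sparse-bridge

Let $\mathfrak p_n(u)=\lambda_n|u|^\gamma$ with $0<\gamma\le1$; see Radchenko (2005) for the limit laws. For a fixed interior point $\theta_0\ne0$,
$$L^*=\begin{cases}2b-2&\text{if }\lambda_n=O(\sqrt n),\\0&\text{otherwise.}\end{cases}$$

Indeed, $\mathfrak p_n(a)-\mathfrak p_n(u)\le K_a\lambda_n|u-a|$ for $a\ne0$. If $\lambda_n=O(\sqrt n)$, this gives (22), and Lemma 1 yields $L^*=2b-2$. Conversely, suppose that $w_n^*$ is bounded, and take $j$ with $\theta_{0j}\ne0$. For large $n$, stationarity of $G_n$ in the $j$th coordinate gives
$$2|(C_nw_n^*)_j|=\gamma\lambda_nn^{-1/2}\,|\theta_{0j}+w_{nj}^*/\sqrt n|^{\gamma-1},$$
so $\lambda_n=O(\sqrt n)$.

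A penalty can also raise the critical order. Let $\theta_0=0$, $b<\infty$ and $\lambda_n=n^\zeta$ with $\zeta\ge1$. Then $s_n(w)\ge cn^{\zeta-1/2}$ on $W_n\setminus\{0\}$, and this order is attained when $|w|$ is of order $\sqrt n$. Formula (20) gives $L^*=2b\zeta-2$.

### 3.2 SCAD

The SCAD penalty of Fan and Li (2001) is the even continuous function with $\mathfrak p_n(0)=0$ and
$$\mathfrak p_n'(u)=n\min\Big\{\lambda_n,\frac{(\tau\lambda_n-u)_+}{\tau-1}\Big\},\qquad u>0,$$
where $\tau>2$. Suppose that $\lambda_n\to0$. Then $\sup\mathfrak p_n=o(n)$. For $a\ne0$, the function $\mathfrak p_n$ is eventually constant on $\{|u-a|\le|a|/2\}$. Thus (22) holds, and $L^*=2b-2$ at every fixed interior point. No rate is required of $\lambda_n$, whereas (6) forces polynomial decay.

For small signals the transition is abrupt. Let $p=1$ and $X_i=1$, and suppose also that $\sqrt n\lambda_n\to\infty$. Let $0<\theta_{0,n}\le R/2$ with $\sqrt n\,\theta_{0,n}\to\infty$. Then $L^*=2b-2$ if $\sqrt n(\tau\lambda_n-\theta_{0,n})_+$ is bounded, and $L^*=0$ otherwise.

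To see this, note that $G_n(w)-w^2/2$ is convex. Hence $F_n(w)\ge(w-w_n^*)^2/2$ and
$$|w_n^*|\le|G_n'(0)|\le\sqrt n(\tau\lambda_n-\theta_{0,n})_+.$$
Lemma 1 gives the first claim. Conversely, if $w_n^*$ is bounded, then $G_n'(w_n^*)=0$ for large $n$. Since $\sqrt n\lambda_n\to\infty$, this equation bounds $\sqrt n(\tau\lambda_n-\theta_{0,n})_+$.

### 3.3 Seamless-$L_0$

The penalty of Dicker et al. (2013) is
$$\mathfrak p_n(u)=\Lambda_n\log_2\Big(1+\frac{|u|}{|u|+\tau_n}\Big),\qquad\Lambda_n=2n\lambda_n.$$
We allow $\tau_n=0$, meaning the $L_0$ penalty $\Lambda_n1\{u\ne0\}$. Assume that
$$\Lambda_n\to\infty,\qquad\Lambda_n=O(n),\qquad\sqrt n\,\Lambda_n\tau_n=O(1). \tag{23}$$
This includes the usual tuning $\lambda_n=O(1)$, $\sqrt n\lambda_n\to\infty$, $\tau_n=O(n^{-3/2})$.

Let $N(\theta)$ be the number of non-zero coordinates of $\theta$. For $\theta_0=\theta_{0,n}\ne0$, define its margin over the smaller models by
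$$\mu_n:=\frac1\sigma\min_{\theta\in\Theta,\ N(\theta)<N(\theta_0)}\Big\{\sqrt n\|\theta-\theta_0\|_n-\sqrt{\Lambda_n(N(\theta_0)-N(\theta))}\Big\}.$$
The minimum is attained because $N$ is lower semicontinuous.

**Corollary 3** *If* (23) *holds and $\mu_n\to\infty$, then*
$$L^*=\min\Big\{2b-2,\ \ \liminf_n\frac{\mu_n^2}{\log\Lambda_n},\ \ \liminf_n\frac{(b-2)\log n+2b\log\mu_n}{\log\Lambda_n}\Big\}. \tag{24}$$
*For $b=\infty$, only the middle entry is present.*

*Proof* The right-hand side equals $\min\{2b-2,\ \liminf_n2\psi_n(\mu_n)/\log\Lambda_n\}$. Throughout the proof $n$ is large.

For $u\ne0$ we have $0\le\Lambda_n-\mathfrak p_n(u)\le\Lambda_n\tau_n/|u|$. By (23), this is bounded on $|u|\ge n^{-1/2}$. All non-zero coordinates of $\theta_0$ lie in that range, as one sees by deleting one of them in the definition of $\mu_n$.

Given $\theta=\theta_0+w/\sqrt n\in\Theta$, obtain $\theta'\in\Theta$ by setting to zero the coordinates of absolute value below $n^{-1/2}$. Put $k:=(N(\theta_0)-N(\theta'))_+$. Then
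$$\|w\|_n^2-k\Lambda_n-K\le G_n(w)\le\|w\|_n^2-\Lambda_n(N(\theta_0)-N(\theta))+K. \tag{25}$$
Let $y:=(\|w\|_n-\sqrt{k\Lambda_n})/\sigma$. If $k=0$, then $y=\|w\|_n/\sigma$. If $k\ge1$, then $y\ge\mu_n-K>0$. Hence $G_n\ge-K$. Since $G_n(0)=0$, it follows that $G_n\le F_n\le G_n+K$.

Consider a sequence of pairs $(n,w)$ with $|w|\to\infty$. By (25),
$$s_n(w)\ge y\Big(1-\frac{\sigma y}{2\|w\|_n}\Big)-o(1)\ge\frac y2-o(1).$$
After passing to a subsequence, either $y\ge c|w|$ or $y=o(|w|)$. In the first case Lemma 1(i) applies. In the second, $k\ge1$, $\log|w|\sim\frac12\log\Lambda_n$ and $s_n(w)\ge(1-o(1))\mu_n$. By (11),
$$\frac{\psi_n(s_n(w))}{\log|w|}\ge(1-o(1))\frac{2\psi_n(\mu_n)}{\log\Lambda_n}.$$
This proves "$\ge$" in (24).

For the converse, let $\theta$ attain the minimum defining $\mu_n$. Then $\|w\|_n\ge\sqrt{\Lambda_n}$, and the upper bound in (25) gives $s_n(w)\le\mu_n+o(1)$. By (11) and (20), $L^*\le\liminf_n2\psi_n(\mu_n)/\log\Lambda_n$. Lemma 1(ii) gives $L^*\le2b-2$. $\square$

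**Remark 3** Take $C_n=I_p$, $b=\infty$ and the BIC penalty, that is, $\tau_n=0$ and $\Lambda_n=\sigma^2\log n$. Suppose that the smallest non-zero coefficient has absolute value
$$\frac\sigma{\sqrt n}\Big(\sqrt{\log n}+\sqrt{\ell\log\log n}\Big),\qquad\ell>0.$$
Then $\mu_n^2=\ell\log\log n$ and $L^*=\ell$. The moments of $\hat w_n$ of order below $\ell$ are bounded, and those of order above $\ell$ are unbounded. For Gaussian noise and an orthogonal design, this can also be seen from the explicit form of hard thresholding (compare Donoho and Johnstone 1994). Corollary 3 needs neither assumption, and its third entry shows how heavy tails lower the order for small signals.
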